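# GKB-FP: sharp stabilization and convergence estimates for large-scale discrete ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract** GKB-FP is a hybrid Golub–Kahan–Tikhonov method whose parameter $\lambda_k$ is a fixed point of the ratio of residual norm to solution norm. Bazán and Borges proved that its iterates stop changing once $\lambda_k$ equals its limit $\lambda^*$. This happens only when the bidiagonalization terminates. In exact arithmetic, we bound the change in the solution by the change in the parameter at every step. The bound is best possible for parameter ratios below $\sqrt{8/3}$.

We also give a step count that needs no nondegeneracy assumption. Let $\lambda^*\ge\|A\|/\kappa$ and $\epsilon\le1/10$. After $(\pi/8+o(1))\kappa^2\log(150/\epsilon)$ steps, as $\kappa\to\infty$, the run consists of $O(\kappa)$ blocks, on each of which the parameter and the solution have relative variation at most $3\epsilon$. There is only one block if $\lambda_k$ is the smallest fixed point of the projected problem. In general, jumps between blocks can occur arbitrarily late. Given a bracket above $\|A\|/\kappa$, a safeguarded variant always encloses a fixed point within the same number of steps. Its worst-case count of matrix-vector products is optimal among deterministic methods, including the leading constant as $\kappa\to\infty$ and $\epsilon\to0$.

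**Keywords** Tikhonov regularization · Hybrid methods · Fixed-point rule · Complexity

**Mathematics Subject Classification** 65F22 · 65F10 · 65Y20

## 1 Introduction

Consider a large least squares problem
$$\min_f\|g-Af\|,\qquad g=Af^{\rm exact}+e,$$
with an ill-conditioned matrix $A$ and unknown noise $e$. Tikhonov regularization replaces its solution by
$$f_\lambda=\arg\min_f\{\|g-Af\|^2+\lambda^2\|f\|^2\},\qquad r_\lambda=g-Af_\lambda .$$
When $\|e\|$ is not known, one may follow Regińska [15] and choose $\lambda$ as a local minimizer of $\|r_\lambda\|\,\|f_\lambda\|$. Bazán [1] showed that such minimizers are fixed points of
$$\phi(\lambda)=\|r_\lambda\|/\|f_\lambda\|,$$
and computed them by fixed-point iteration (FP); see also [4].

For large problems, Bazán and Borges [2] combined FP with Golub–Kahan bidiagonalization (GKB). Their method, GKB-FP, produces nonincreasing parameters $\lambda_k$ and solutions $f_k$. For a matrix with $n$ columns, they proved that $\lambda_k$ reaches a fixed point $\lambda^*$ of $\phi$ in at most $n$ steps [2, Theorem 4.3]. Their main result [2, Theorem 4.4] says that if $\lambda_k=\lambda^*$, then $f_k=f_{k+1}=\dots=f_{\lambda^*}$. As we note in Sect. 3, this hypothesis holds only after GKB has terminated. The estimate offered for earlier steps, [2, (4.11)], contains a projection error that is not bounded there.

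Further convergence properties and a general-form extension of GKB-FP appear in [3]. Quadrature bounds for the residual and solution norms are developed in [5, 11]. Gazzola and Sabaté Landman [10] use such bounds to prove convergence of an adaptive method for the discrepancy principle, and they also study Regińska's rule. For trust-region and cubic-regularized problems, Krylov methods with an adaptively chosen multiplier converge at rates of conjugate gradient type [6, 13]. In those settings the parameter solves a monotone equation. The equation $\phi(\lambda)=\lambda$ can have many roots, and multiple ones. To our knowledge, no convergence rate covering this situation has been given.

This paper makes the two theorems of [2] quantitative. We work in exact arithmetic, with the same function $\phi$ (the case $\mu=1$ of [1]). First, for $k\le l$,
$$\frac{\|f_l-f_k\|}{\|f_l\|}\le\sqrt{\frac13\Big(\frac{\lambda_k^2}{\lambda_l^2}-1\Big)},$$
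and the constant $1/3$ is optimal. The case $\lambda_k=\lambda^*$ is [2, Theorem 4.4]. Second, if $\lambda^*\ge\|A\|/\kappa$, then the iterates stabilize to accuracy $\epsilon$ after $O(\kappa^2\log(1/\epsilon))$ steps, apart from $O(\kappa)$ jumps. For a prescribed $\lambda\ge\|A\|/\kappa$, by contrast, $O(\kappa\log(1/\epsilon))$ steps suffice. The extra factor arises because a fixed point can have multiplicity about $\pi\kappa/2$, and no more. We show that every deterministic method for locating a fixed point pays this factor in the worst case.

Section 2 collects facts about the projected problems. Section 3 recalls GKB-FP and adds a safeguard. The convergence theorems are in Sect. 4, and Sect. 5 constructs problems showing that they are sharp. Section 6 concludes.

## 2 Golub–Kahan bidiagonalization and the projected problems

Since no estimate will depend on the dimension, $A$ may be a matrix or a bounded operator between real Hilbert spaces. We assume $A^Tg\ne0$. After $k$ steps, GKB gives
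$$g=\beta_1u_1,\qquad AV_k=U_{k+1}B_k,\qquad A^TU_{k+1}=V_kB_k^T+\alpha_{k+1}v_{k+1}e_{k+1}^T .$$
Here $B_k$ is lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. The orthonormal columns $v_j$ of $V_k$ span $\mathcal K_k=\mathcal K_k(A^TA,A^Tg)$.

Let $f^{(k)}_\lambda=V_ky_\lambda^{(k)}$ minimize the Tikhonov functional over $\mathcal K_k$, and let $r_\lambda^{(k)}$ be its residual. Put
$$J_k=\|r^{(k)}_\lambda\|^2+\lambda^2\|f^{(k)}_\lambda\|^2,\qquad h_k=\|r^{(k)}_\lambda\|^2-\lambda^2\|f^{(k)}_\lambda\|^2,\qquad \phi^{(k)}=\frac{\|r^{(k)}_\lambda\|}{\|f^{(k)}_\lambda\|}.$$
The index $k=\infty$, or no index, refers to the full problem, and $E_k=J_k-J$. Fixed points of $\phi^{(k)}$ are the zeros of $h_k$. We say that GKB has *terminated* if $\mathcal K_{k+1}=\mathcal K_k$. From then on $f_\lambda^{(k)}=f_\lambda$.

The normal equations give
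$$(r_\lambda^{(k)},Av)=\lambda^2(f_\lambda^{(k)},v)\quad(v\in\mathcal K_k),\tag{2.1}$$
$$J_k-J_l=\|A(f^{(l)}_\lambda-f^{(k)}_\lambda)\|^2+\lambda^2\|f^{(l)}_\lambda-f^{(k)}_\lambda\|^2\quad(k\le l\le\infty).\tag{2.2}$$
Also $J_k'=2\lambda\|f^{(k)}_\lambda\|^2$, so $h_k=J_k-\lambda J_k'$.

Define a measure $\omega$ on $[0,\|A\|]$ by $(g,\psi(AA^T)g)=\int\psi(\sigma^2)\,d\omega(\sigma)$. Then
$$J=\int\frac{\lambda^2\,d\omega}{\sigma^2+\lambda^2},\qquad h=\int\frac{\lambda^2(\lambda^2-\sigma^2)}{(\sigma^2+\lambda^2)^2}\,d\omega .\tag{2.3}$$
Write the elements of $\mathcal K_k$ as $q(A^TA)A^Tg$ and set $P(x)=1-(x+\lambda^2)q(x)$. This gives
$$E_k(\lambda)=\min\Big\{\int\frac{\sigma^2P(\sigma^2)^2}{\sigma^2+\lambda^2}\,d\omega:\ \deg P\le k,\ P(-\lambda^2)=1\Big\}.\tag{2.4}$$

The following result uses known tools. The M-matrix argument in (a) is that of Frommer [9], and (b) and (c) rest on standard quadrature and Chebyshev arguments [11].

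**Theorem 2.1** *Let $k\ge1$, $\lambda>0$ and $t=\operatorname{arsinh}(\lambda/\|A\|)$.*

*(a) If $k\le l\le\infty$ and $0<\tilde\lambda\le\lambda$, the coordinates of $f^{(k)}_\lambda$ in the system $(-1)^{j-1}v_j$ are nonnegative and do not exceed those of $f^{(l)}_{\tilde\lambda}$.*

*(b) $E_k\le h_k-h\le(4k+3)E_k$, and $E_k>0$ unless GKB has terminated.*

*(c) $E_k\le J/\sinh^2((2k+1)t)$.*

*Proof* (c) The Chebyshev polynomials satisfy $|T_{2k+1}(i\sinh t)|=\sinh((2k+1)t)$. With a suitable sign,
$$\sigma P(\sigma^2)=\pm\frac{\lambda\,T_{2k+1}(\sigma/\|A\|)}{\sinh((2k+1)t)}$$
therefore defines an admissible $P$ in (2.4). Compare the result with (2.3).

(b) After termination all terms vanish. Before it, the measure $\sigma^2d\omega$ has more than $k$ support points, so $E_k>0$. The minimizer in (2.4) is orthogonal, with respect to this measure, to all polynomials in $\sigma^2$ of lower degree. Hence it equals $\chi(x)/\chi(-\lambda^2)$, where $\chi$ is independent of $\lambda$ and has $k$ positive zeros $x_j$. Thus
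$$E_k(\lambda)=\prod_{j=1}^k(x_j+\lambda^2)^{-2}\int\frac{\sigma^2\prod_j(\sigma^2-x_j)^2}{\sigma^2+\lambda^2}\,d\omega .$$
Differentiation gives $0\le-\lambda E_k'\le(4k+2)E_k$. Finally, $h_k-h=E_k-\lambda E_k'$.

(a) Let $l$ be finite and no later than termination. In the signed basis, $B_l^TB_l$ becomes a positive semidefinite tridiagonal matrix $M_l$ with off-diagonal entries $-\alpha_{j+1}\beta_{j+1}$. So $(M_l+\lambda^2I)^{-1}$ is entrywise nonnegative. In particular $y=(M_k+\lambda^2I)^{-1}\alpha_1\beta_1e_1\ge0$. Pad $y$ with zeros, and let $\tilde y$ be the coordinate vector of $f^{(l)}_{\tilde\lambda}$. Then
$$(M_l+\tilde\lambda^2I)(\tilde y-y)=(\lambda^2-\tilde\lambda^2)y+\alpha_{k+1}\beta_{k+1}y_ke_{k+1}\ge0,$$
where the last term is absent if $k=l$. Hence $\tilde y\ge y$. The case $l=\infty$ follows by taking limits, using (c) and (2.2). □

Since $h_k=J_k-2\lambda^2\|f_\lambda^{(k)}\|^2$, part (a) also recovers the fact from [2] that $h_k$ is nonincreasing in $k$.

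## 3 The algorithm

For $\kappa>\sqrt3$ we use the notation
$$\theta_0=2\arctan\frac1\kappa,\qquad N=\max\{j\in\mathbb Z: j\theta_0<\pi\},\qquad \tau=\operatorname{arsinh}\frac1\kappa,\qquad \delta_k=\frac{4k+3}{\sinh^2((2k+1)\tau)} .$$
Then $3\le N<\sqrt3\,\kappa$ and $N=\pi\kappa/2+O(1)$. The sequence $\delta_k$ decreases to zero, because $\sinh(x)/x$ increases. By Theorem 2.1,
$$0\le h_k-h\le(4k+3)E_k\le\delta_kJ\qquad(\lambda\ge\|A\|/\kappa).\tag{3.1}$$
The relative distance of $\phi$ from the diagonal is measured by
$$D(\lambda)=-\frac{h}{J}=\frac{\lambda^2-\phi(\lambda)^2}{\lambda^2+\phi(\lambda)^2}.$$

### 3.1 Review of GKB-FP

The method starts at some step $p$ with a fixed point $\lambda_p$ of $\phi^{(p)}$. It obtains $\lambda_{k+1}$ by iterating the increasing function $\phi^{(k+1)}$ from $\lambda_k$. Thus $\lambda_{k+1}$ is the largest zero of $h_{k+1}$ in $(0,\lambda_k]$. Whenever we discuss GKB-FP, we assume:

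**(H)** $\phi$ has a fixed point in $(0,\lambda_p]$. The largest one is denoted by $\lambda^*$.

This holds under the assumption of [2] that $g$ is not in the closure of the range of $A$, since then $h(0+)>0\ge h(\lambda_p)$. We write $f_k=f^{(k)}_{\lambda_k}$, $\lambda_\infty=\lambda^*$ and $f_\infty=f^*=f_{\lambda^*}$.

As $h_{k+1}(\lambda^*)\ge0\ge h_{k+1}(\lambda_k)$, induction gives $\lambda^*\le\lambda_{k+1}\le\lambda_k$. Moreover $D>0$ on $(\lambda^*,\lambda_p]$, and $\lambda_p\le\|A\|$ by (2.3). If $\lambda^*\ge\|A\|/\kappa$, then (3.1) yields
$$0\le D(\lambda_k)\le\delta_k .\tag{3.2}$$
Hence $\lambda_k\to\lambda^*$. Equality $\lambda_k=\lambda^*$ forces $E_k(\lambda^*)=0$ by Theorem 2.1(b), so it occurs only after termination.

### 3.2 A safeguarded variant

GKB-FP can pause near a point where $\phi$ almost touches the diagonal (Sect. 5.2). To exclude this, we use a two-sided bound, in the spirit of the ribbons of [5]. Let
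$$\rho_k(\lambda)=\|A^Tr_\lambda^{(k)}-\lambda^2f_\lambda^{(k)}\|=\alpha_{k+1}\beta_{k+1}|e_k^Ty_\lambda^{(k)}|,\qquad \underline h_k=h_k-(4k+3)\rho_k^2/\lambda^2 .$$
The vector defining $\rho_k$ equals $(A^TA+\lambda^2I)(f_\lambda-f_\lambda^{(k)})$. By (2.2), $\lambda^2E_k\le\rho_k^2\le(\|A\|^2+\lambda^2)E_k$. Consequently
$$\underline h_k\le h\le h_k,\qquad\text{and}\qquad h_k-\underline h_k\le(1+\kappa^2)\delta_kJ\quad\text{for }\lambda\ge\|A\|/\kappa .\tag{3.3}$$

**Table 1** Safeguarded GKB-FP

> **Input:** $A$, $g$, $\epsilon$, and $0<\lambda_-<\lambda_+$ with $\phi(\lambda_-)\ge\lambda_-$ and $\phi(\lambda_+)\le\lambda_+$. For $k=1,2,\dots$:
>
> 1. Extend GKB to obtain $B_k$ and $\alpha_{k+1}$.
> 2. Let $a_k$ be the largest point of $[\lambda_-,\lambda_+]$ with $\underline h_k\ge0$, or $\lambda_-$ if there is none.
> 3. Let $b_k$ be the smallest point of $[a_k,\lambda_+]$ with $h_k\le0$, or $\lambda_+$ if there is none.
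> 4. If $b_k\le e^\epsilon a_k$, return $b_k$ and $f^{(k)}_{b_k}$.

Items 2 and 3 involve only the small projected problem. Reaching step $k$ costs $2k+1$ products with $A$ or $A^T$, and $\|A\|$ need not be known.

## 4 Convergence analysis

We begin with the quantitative form of [2, Theorem 4.4].

**Theorem 4.1** *Assume (H). Let $p\le k\le l\le\infty$ and $s=\|f_l-f_k\|/\|f_l\|$. Then $s<1$ and*
$$\frac{1+s^2}{\sqrt{1-s^2}}\le\frac{\lambda_k}{\lambda_l},\qquad\text{hence}\qquad s^2\le\frac13\Big(\frac{\lambda_k^2}{\lambda_l^2}-1\Big).\tag{4.1}$$
*Moreover, $\|f^*-f_l\|^2+\|f_l-f_k\|^2\le\|f^*-f_k\|^2$.*

*Proof* Put $d=f_l-f_k$. By Theorem 2.1(a), the vectors $f_k$, $d$ and $f^*-f_l$ have nonnegative coordinates. Their inner products are therefore nonnegative. This gives the last assertion, together with
$$0<\|f_k\|^2\le(1-s^2)\|f_l\|^2,\qquad (f_l,d)\ge s^2\|f_l\|^2 .$$
Let $r_k$ and $r_l$ be the residuals, so that $r_k=r_l+Ad$ and $\|r_l\|=\lambda_l\|f_l\|$. By (2.1),
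$$(r_k,r_l)=\|r_l\|^2+\lambda_l^2(f_l,d)\ge(1+s^2)\|r_l\|^2 .$$
So $\|r_k\|\ge(1+s^2)\lambda_l\|f_l\|$. Division by $\|f_k\|$ proves the first inequality. The second follows from $(1+s^2)^2\ge(1+3s^2)(1-s^2)$. □

In the notation $\epsilon_k=(\lambda_k/\lambda^*)^2-1$ of [2], it follows for all $l\ge k$ that
$$\big|\,\|f_l-f^{\rm exact}\|-\|f_k-f^{\rm exact}\|\,\big|\le\sqrt{\epsilon_k/3}\;\|f^*\| .$$
Unlike [2, (4.11)], this contains no projection error term.

We next ask how quickly the parameters settle. The first lemma converts parameter errors into solution errors without the square root in (4.1).

**Lemma 4.2** *Let $k$ be finite and $k\le l\le\infty$. Let $\tilde\lambda\ge\|A\|/\kappa$ be a fixed point of $\phi^{(l)}$, and let $\lambda\ge\tilde\lambda$. Then*
$$\|f^{(k)}_\lambda-f^{(l)}_{\tilde\lambda}\|\le\big(2\log(\lambda/\tilde\lambda)+\sqrt{\delta_k}\big)\|f^{(l)}_{\tilde\lambda}\| .$$

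*Proof* The resolvent identity gives
$$\|f^{(k)}_\lambda-f^{(k)}_{\tilde\lambda}\|\le(1-\tilde\lambda^2/\lambda^2)\|f^{(k)}_{\tilde\lambda}\|\le2\log(\lambda/\tilde\lambda)\|f^{(l)}_{\tilde\lambda}\| .$$
At $\tilde\lambda$ we have $J\le J_l=2\tilde\lambda^2\|f^{(l)}_{\tilde\lambda}\|^2$. By (2.2) and (3.1),
$$\tilde\lambda^2\|f^{(k)}_{\tilde\lambda}-f^{(l)}_{\tilde\lambda}\|^2\le E_k\le\delta_kJ/2\le\delta_k\tilde\lambda^2\|f^{(l)}_{\tilde\lambda}\|^2 .$$
Add the two bounds. □

In view of (3.2), the main task is to show that $D$ cannot be very small on a long interval. Note that $D$ is the logarithmic derivative of $J/\lambda$ with respect to $\log\lambda$. Quotients of the value function of this kind also appear in [12].

Fix a center $a\ge\|A\|/\kappa$ and substitute
$$\lambda=a\,\frac{1+z}{1-z},\qquad\sigma=a\cot\frac\theta2,\qquad d\nu=\frac{a\,d\omega}{\sigma^2+a^2}.\tag{4.2}$$
As a measure in $\theta$, $\nu$ is supported in $[\theta_0,\pi]$. A direct calculation gives
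$$\frac{\lambda\,d\omega}{\sigma^2+\lambda^2}=\frac{1-z^2}{1-2z\cos\theta+z^2}\,d\nu .\tag{4.3}$$
With $c_j=\int\cos j\theta\,d\nu$, the expansion of the Poisson kernel yields
$$\frac J\lambda=F(z):=c_0+2\sum_{j\ge1}c_jz^j,\qquad-\frac h\lambda=(1-z^2)W(z),\qquad W(z):=\sum_{j\ge1}jc_jz^{j-1}.\tag{4.4}$$
Thus $D=(1-z^2)W/F$. In the next two lemmas we scale $g$ so that $c_0=1$, which does not change $D$. Then $|c_j|\le1$ for all $j$.

The gap in the support of $\nu$ prevents too many consecutive moments from being small. To see this we use Fejér's extremal polynomial [8].

**Lemma 4.3** *(a) There is an index $1\le j\le N+1$ with $|c_j|\ge\frac32\,6^{-N}$.*

*(b) If $m\ge1$ and $c_1=\dots=c_m=0<c_{m+1}$, then $m\le N-2$.*

*Proof* For $n\ge3$ let $x_j=\sqrt{2/n}\,\sin(j\pi/n)$, $1\le j<n$. Then $\sum x_j^2=1$ and $\sum x_jx_{j+1}=\cos(\pi/n)$. Write
$$(\cos\theta-\cos\theta_0)\Big|\sum_jx_je^{ij\theta}\Big|^2=\sum_{j=0}^{n-1}p_j\cos j\theta .$$
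The coefficients satisfy
$$p_0=\cos(\pi/n)-\cos\theta_0,\qquad p_{n-1}>0,\qquad \sum|p_j|\le2\Big(\sum x_j\Big)^2\le2(n-1).$$
The polynomial is nonpositive on $[\theta_0,\pi]$, so $\sum p_jc_j\le0$.

For (b), take $n=m+2$. Then $p_0\le-p_{m+1}c_{m+1}<0$, that is, $(m+2)\theta_0<\pi$.

For (a), take $n=N+2$. Since $\theta_0\ge\pi/(N+1)$,
$$p_0\ge\frac{\pi}{(N+1)(N+2)}\sin\frac\pi{N+2}\ge\frac{2\pi}{(N+1)(N+2)^2}.$$
Hence $\max_{1\le j\le N+1}|c_j|\ge\pi(N+1)^{-2}(N+2)^{-2}$. Multiplied by $6^N$, this bound increases for $N\ge3$ and exceeds $3/2$ at $N=3$. □

**Lemma 4.4** *Let $0<\epsilon\le1/10$ and $0\le\delta\le(\epsilon/150)^N$.*

*(a) If $|D|\le\delta$ on $[\lambda',\lambda'']\subset[\|A\|/\kappa,\infty)$, then $\log(\lambda''/\lambda')<\epsilon$.*

*(b) The equation $D=\delta$ has at most $80\kappa$ solutions in $[\|A\|/\kappa,\|A\|]$.*

*Proof* (a) Otherwise we may assume $\log(\lambda''/\lambda')=\epsilon$. Take $a=\sqrt{\lambda'\lambda''}$ in (4.2). The interval becomes $[-r,r]$, where $r=\tanh(\epsilon/4)$ satisfies $0.24\epsilon\le r\le1/40$.

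On this interval $F\le(1+|z|)/(1-|z|)$, so $|W|\le\delta/(1-r)^2$. The Taylor polynomial of $W$ of degree $2N$ is therefore bounded there by
$$M=\frac{\delta+(2N+2)r^{2N+1}}{(1-r)^2}.$$
Bernstein's inequality [7, Ch. 4] states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^d$ elsewhere, with the branch of larger modulus. On the unit disc this is at most $(1+\sqrt2)^d$. Our polynomial is thus bounded by $6^NM$ for $|z|\le r$.

Cauchy's estimate and Lemma 4.3(a) now give $\frac32\,6^{-N}r^N\le6^NM$. Hence
$$1.4\,(r/36)^N\le\delta+(2N+2)r^{2N+1}.$$
The last term is at most $\frac{N+1}{20}\,0.9^N(r/36)^N\le0.2\,(r/36)^N$. So $\delta>(r/36)^N\ge(\epsilon/150)^N$, a contradiction.

(b) Cover the interval by the windows $[a/2,2a]$ with $a=2\cdot4^i\|A\|/\kappa$ and $0\le i\le\log_4\kappa$. In the $i$th window, Lemma 4.3 applies with $\kappa_i=\min\{\kappa,2\kappa4^{-i}\}$ and the corresponding integer $N_i\le N$. The solutions in this window are zeros of $U=(1-z^2)W-\delta F$ in $|z|\le1/3$.

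On $|z|=2/3$ we have $|W|\le9$ and $|F|\le5$, so $|U|\le14$. On $|z|=1/3$, Cauchy's estimate gives
$$\max|U|\ge\tfrac89\cdot\tfrac32\,18^{-N_i}-2\delta\ge18^{-N_i}.$$
For the disc of radius $2/3$, a Blaschke factor with its zero in $|z|\le1/3$ has modulus at most $4/5$ on $|z|\le1/3$. Dividing out these factors shows that the number of zeros is at most
$$\frac{\log(14\cdot18^{N_i})}{\log(5/4)}\le17N_i .$$
Finally, $\sum_i17N_i\le17\sqrt3\cdot\frac83\kappa<80\kappa$. □

Let $K=K(\kappa,\epsilon)$ be the least $k\ge1$ with $(1+\kappa^2)\delta_k\le(\epsilon/150)^N$. Since $\delta_k\le5(4k+3)e^{-4k\tau}$ when $k\tau\ge1$,
$$K\le\frac N{4\tau}\log\frac{150}\epsilon+O\Big(\kappa\log\big(\kappa\log\tfrac1\epsilon\big)\Big)=\Big(\frac\pi8+o(1)\Big)\kappa^2\log\frac{150}\epsilon .\tag{4.5}$$
Here $o(1)\to0$ as $\kappa\to\infty$, uniformly for $\epsilon\le1/10$. We can now state the main result.

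**Theorem 4.5** *Assume (H) and $\lambda^*\ge\|A\|/\kappa$ with $\kappa>\sqrt3$. Let $0<\epsilon\le1/10$ and $k\ge\max\{p,K\}$. Then the indices $k,k+1,\dots,\infty$ split into at most $80\kappa+1$ blocks of consecutive indices such that, for $i\le j$ in the same block,*
$$\lambda_j\le\lambda_i<e^\epsilon\lambda_j,\qquad\|f_j-f_i\|\le3\epsilon\|f_j\| .$$
*If $\phi^{(k)}$ has no fixed point in $[\lambda^*,\lambda_k)$, in particular if $\lambda_k$ is its smallest fixed point, then one block suffices. In that case $\lambda_k<e^\epsilon\lambda^*$ and $\|f^*-f_k\|\le3\epsilon\|f^*\|$.*

*Proof* By (3.2), every $\lambda_j$ with $k\le j\le\infty$ belongs to
$$Z=\{\lambda\in[\lambda^*,\lambda_k]:0\le D(\lambda)\le\delta_k\}.$$
The right endpoint of each component of $Z$, except the rightmost component, solves $D=\delta_k$. By Lemma 4.4, there are at most $80\kappa+1$ components, each of logarithmic length less than $\epsilon$. Group the indices according to the component containing $\lambda_j$. The groups are consecutive because $\lambda_j$ is monotone. Lemma 4.2 and $\sqrt{\delta_k}\le\epsilon$ give the bound on the solutions.

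Under the additional hypothesis, $h_k(\lambda^*)\ge0$ implies $h_k\ge0$ on $[\lambda^*,\lambda_k]$. There $0\le-h\le h_k-h\le\delta_kJ$, so $Z$ is the whole interval. □

Whether $\lambda_k$ is the smallest fixed point can be checked from $B_k$ alone. The safeguarded method needs no such condition.

**Theorem 4.6** *In Table 1, every interval $[a_k,b_k]$ contains a fixed point $\bar\lambda$ of $\phi$. If $\lambda_-\ge\|A\|/\kappa$ with $\kappa>\sqrt3$, and $0<\epsilon\le1/10$, then for all $k\ge K$,*
$$b_k<e^\epsilon a_k,\qquad\|f^{(k)}_{b_k}-f_{\bar\lambda}\|\le3\epsilon\|f_{\bar\lambda}\| .$$
*In particular, the method stops after at most $2K+1$ matrix-vector products.*

*Proof* By (3.3) and the input conditions, $h(a_k)\ge0\ge h(b_k)$. On $(a_k,b_k)$ we have $\underline h_k<0<h_k$. Hence $|h|\le h_k-\underline h_k\le(1+\kappa^2)\delta_kJ$ there. Apply Lemmas 4.4(a) and 4.2. □

For the unmodified method, the eventual rate is governed by the multiplicity of $\lambda^*$.

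**Theorem 4.7** *Assume (H) and $\|A\|/\kappa\le\lambda^*<\lambda_p$ with $\kappa>\sqrt3$. Let $m$ be the multiplicity of $\lambda^*$ as a root of $\phi(\lambda)=\lambda$. Then $m\le N-2$, and*
$$\limsup_{k\to\infty}(\lambda_k-\lambda^*)^{1/k}\le e^{-4\tau/m},\qquad\limsup_{k\to\infty}\|f^*-f_k\|^{1/k}\le e^{-2\tau\min\{1,2/m\}} .\tag{4.6}$$

*Proof* Take $a=\lambda^*$ in (4.2). Since $D>0$ to the right of $\lambda^*$, we have $c_1=\dots=c_m=0<c_{m+1}$. Lemma 4.3(b) gives $m\le N-2$.

The quotient $D(\lambda)/\log^m(\lambda/\lambda^*)$ has a positive infimum $c$ on $(\lambda^*,\lambda_p]$. By (3.2), $\log(\lambda_k/\lambda^*)\le(\delta_k/c)^{1/m}$ for every $k\ge p$. Now use $\delta_k^{1/k}\to e^{-4\tau}$ and Lemma 4.2. □

## 5 Examples and sharpness

All examples in this section are analytic constructions.

### 5.1 The stabilization inequality

Fix $0<s<1/\sqrt3$, and let
$$A=\operatorname{diag}(L,s),\qquad g=(L\sqrt{1-s^2},\,1+s^2)^T,\qquad p=1 .$$
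As $L\to\infty$, locally uniformly in $\lambda>0$,
$$f^{(1)}_\lambda\to(\sqrt{1-s^2},0)^T,\qquad r_\lambda^{(1)}\to(0,1+s^2)^T,\qquad\frac{h}{\lambda^2}\to\frac{(1+s^2)^2(\lambda^2-s^2)}{(\lambda^2+s^2)^2}-(1-s^2).$$
So $\phi^{(1)}$ has a fixed point $\lambda_1\to(1+s^2)/\sqrt{1-s^2}$. The last limit vanishes at $\lambda=1$ and decreases strictly for $\lambda>\sqrt3s$. Hence $\lambda^*\to1$ and $f^*\to(\sqrt{1-s^2},s)^T$, which gives $\|f^*-f_1\|/\|f^*\|\to s$.

The first inequality in (4.1) is therefore best possible for every ratio $1<\lambda_k/\lambda_l<\sqrt{8/3}$. Letting $s\to0$ shows that the constant $1/3$ is optimal.

### 5.2 Slow convergence and late jumps

From now on, $a=1/\kappa$ in (4.2). The next lemma lets us prescribe the leading coefficients of $W$.

**Lemma 5.1** *Let $2\le n\le N$, $\eta=\sin(n\theta_0)/(2n)$ and $\sum_{j=1}^{n-1}|d_j|\le1$. There is a problem with $\|A\|=1$ such that, for real $|z|\le1/3$ and all $k\ge1$,*
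$$\Big|W(z)-\eta\sum_{j<n}jd_jz^{j-1}\Big|\le3n|z|^{n-1},\qquad\frac J\lambda\le3,\qquad\frac{E_k}\lambda\ge\frac{2\eta}\kappa e^{-4(k+1)t},\tag{5.1}$$
*where $t=\operatorname{arsinh}\lambda$.*

*Proof* Let $\nu_1$ be the probability measure $\frac2\pi(1-\sigma^2)^{-1/2}d\sigma$ on $[0,1]$, regarded as a measure in $\theta$. Put $\gamma_j=\eta(d_j-\int\cos j\theta\,d\nu_1)$, so that $\sum_{j<n}|\gamma_j|\le\frac12\sin n\theta_0$.

The points $\theta_l=\theta_0+2\pi l/n$, $0\le l<n$, lie in $[\theta_0,2\pi-\theta_0]$. Give them the nonnegative weights
$$w_l=\frac1n\Big(1+\frac2{\sin n\theta_0}\sum_{j=1}^{n-1}\gamma_j\sin((n-j)\theta_l)\Big).$$
For an integer $q$, the mean of $e^{iq\theta_l}$ over $l$ is $e^{iq\theta_0}$ if $n$ divides $q$, and zero otherwise. It follows that $\sum w_l=1$ and $\sum_lw_l\cos j\theta_l=\gamma_j$ for $1\le j<n$.

Reflect the points beyond $\pi$ to obtain a measure $\nu_0$ on $[\theta_0,\pi]$, and set $\nu=\nu_0+\eta\nu_1$. Define $\omega$ by (4.2). Let $A$ be multiplication by $\sigma$ on $L^2(\omega)$, and let $g=1$. Then $c_j=\eta d_j$ for $1\le j<n$, and $|c_j|\le1+\eta\le5/4$ for all $j$. This proves the first two bounds.

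The kernel in (4.3) is at least $1/2$. By (2.4), $E_k/\lambda\ge\frac\eta2\int Q^2d\nu_1$ for some polynomial $Q=\sum_{j=0}^kq_jT_{2j+1}$ with $|Q(i\lambda)|=1$. Orthogonality and the Cauchy–Schwarz inequality give
$$\int Q^2d\nu_1=\frac12\sum q_j^2\ge\frac1{2\sum_{j=0}^k\sinh^2((2j+1)t)}\ge4\sinh(2t)\,e^{-4(k+1)t}.$$
Finally, $\sinh2t\ge2\lambda\ge1/\kappa$. □

Let $1\le m\le n-2$. Choose $d_{m+1}=1$ and all other $d_j=0$. If $0<z_0\le1/3$ and $3nz_0^{n-1-m}\le\eta$, then
$$m\eta z^m\le W(z)\le(m+2)\eta z^m\qquad(0\le z\le z_0).\tag{5.2}$$
At a fixed point of $\phi^{(k)}$ we have $-h\ge E_k$, by Theorem 2.1(b). Every such point with $0\le z\le z_0$ therefore satisfies
$$(m+2)z^m\ge\frac2\kappa\,e^{-4(k+1)t}.\tag{5.3}$$

**Theorem 5.2** *For every $\kappa>\sqrt3$ and $1\le m\le N-2$, there are an operator with $\|A\|=1$ and a run of GKB-FP such that $\lambda^*=1/\kappa$ has multiplicity $m$ and both bounds in (4.6) are equalities.*

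*Proof* Take $n=N$, and let $b>a$ correspond to $z_0$. By (5.2), $h(a)=0$ and $h<0$ on $(a,b]$. For large $p$ we have $h_p(b)<0<h_p(a)$. Start from a fixed point $\lambda_p\in(a,b)$. Then $\lambda^*=a$, and (5.3) gives equality in the first bound.

By Theorem 2.1(a), both $f_{\lambda_k}$ and $f_a^{(k)}$ lie coordinatewise between $f_k$ and $f^*$. The resolvent identity and (2.2) then give
$$\|f^*-f_k\|\ge\max\Big\{\frac{\lambda_k^2-a^2}{1+\lambda_k^2}\|f^*\|,\ \Big(\frac{E_k(a)}{1+a^2}\Big)^{1/2}\Big\}.$$
With (5.1), this gives equality in the second bound. □

Finite matrices reproduce any initial part of these runs. Indeed, the problem $(B_L,\beta_1e_1)$ has the same first $L$ GKB steps, and its function $\phi$ is $\phi^{(L)}$.

We next show that the jumps in Theorem 4.5 cannot be omitted. Take $\kappa$ large and $n=N-1$. Then $\sin n\theta_0\ge\sin\theta_0\ge1/\kappa$, so $\eta\ge1/(4\kappa^2)$. For $0<\xi\le1/50$, Lemma 5.1 provides a problem with
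$$\Big|W(z)-\frac\eta4(\xi+z^2+4z^3)\Big|\le\frac\eta{40}z^2\qquad(|z|\le1/3).$$
Thus $W>0$ on $[-1/5,1/3]$ and $W(-1/3)<0$. Also $D(2a)$ has a positive lower bound independent of $\xi$. So $h_p(2a)<0$ for some $p$ independent of $\xi$.

Given any $k_0\ge p$, choose $\xi<8\kappa^{-1}e^{-4(k_0+1)\tau}$. Then $h_k(a)\ge h(a)+E_k(a)>0$ for all $k\le k_0$. A run started in $(a,2a)$ therefore satisfies
$$a/2<\lambda^*<2a/3,\qquad\lambda_k>a\quad(p\le k\le k_0).$$
Here $k_0$ is arbitrary, while $p$ and the bound $\|A\|/\lambda^*<2\kappa$ stay fixed. In particular, for any tolerance, the stopping test [2, (3.8)] on the relative change of $\lambda_k$ can be met while $\lambda_k>\frac32\lambda^*$.

### 5.3 A lower bound for deterministic methods

Consider the following task. We are given $g$ and access to products with $A$ and $A^T$, where $A$ is a matrix of any size. It is known that
$$\|A\|\le1,\qquad\phi(1/\kappa)\ge1/\kappa,\qquad\phi(2/\kappa)\le2/\kappa .$$
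We must return a number within a factor $e^\epsilon$ of some fixed point of $\phi$ in $[1/\kappa,2/\kappa]$. By Theorem 4.6 and (4.5), this takes at most $(\pi/4+o(1))\kappa^2\log(150/\epsilon)$ products.

**Theorem 5.3** *For $0<\epsilon\le1/10$, every deterministic algorithm for this task needs at least*
$$\Big(\frac\pi4-o(1)\Big)e^{-2\epsilon}\kappa^2\log\frac1\epsilon$$
*products on some matrix. Here $o(1)\to0$ as $\kappa\to\infty$, uniformly in $\epsilon$.*

*Proof* Use the problem in (5.2) with $n=N-1$ and $m=n-1-\lceil\log_3(3n/\eta)\rceil$. Then $m=\pi\kappa/2+O(\log\kappa)$. We may take $z_0=1/3$, which corresponds to $\lambda=2a$. Put
$$k=\Big\lfloor\frac{m\log(1/\epsilon)-\log((m+2)\kappa)}{4e^{2\epsilon}\tau}\Big\rfloor-1=\Big(\frac\pi8+o(1)\Big)e^{-2\epsilon}\kappa^2\log\frac1\epsilon .$$
For large $\kappa$ we have $k\ge\kappa^2/2$. By Theorem 2.1, (5.1) and (5.2),
$$\frac{h_k(2a)}{2a}\le-\frac89m\eta\,3^{-m}+\frac{3(4k+3)}{\sinh^2((2k+1)\operatorname{arsinh}(2/\kappa))}.$$
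The first term has modulus $\exp(-(\frac\pi2\log3+o(1))\kappa)$. The second is at most $\exp(-(4+o(1))\kappa)$. Hence $h_L(2a)<0<h_L(a)$ for all $L\ge k$, and each problem $(B_L,\beta_1e_1)$ is admissible.

For $\lambda\in[a,e^{2\epsilon}a]$ we have $z\le\epsilon$ and $t\le e^{2\epsilon}\tau$. At a fixed point of $\phi^{(k)}$ in this interval, (5.3) would give $(m+2)\epsilon^m\ge2(m+2)\epsilon^m$. So there is none. On the other hand, (3.1) and (5.2) show that all fixed points of $\phi^{(L)}$ in $[a,2a]$ tend to $a$ as $L\to\infty$. Fix $L$ so large that the two sets of fixed points are separated by a factor greater than $e^{2\epsilon}$. No output is then correct for both problems.

It remains to hide the difference between them. We use the resisting oracle of Nemirovsky [14]. In $\mathbb R^{2L+2k+1}$, choose orthonormal vectors
$$(w_1,w_2,w_3,\dots)=(u_1,v_1,u_2,\dots)$$
as the algorithm runs, starting with $g=\beta_1w_1$. On receiving the $i$th query, choose $w_{i+1}$ orthogonal to all earlier $w_j$ and to all queries so far. After at most $2k$ queries, choose the remaining vectors in the same way. Define
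$$A_l=\sum_{j=1}^l(\alpha_ju_j+\beta_{j+1}u_{j+1})v_j^T,\qquad l\in\{k,L\}.$$
The $i$th query is orthogonal to every $w_j$ with $j>i$. Its answer therefore depends only on $w_1,\dots,w_{i+1}$, and it is the same for $A_k$ and $A_L$. These matrices have norm at most $1$, and their fixed-point functions are $\phi^{(k)}$ and $\phi^{(L)}$. An algorithm using at most $2k$ products fails on one of them. □

## 6 Conclusions

The stabilization theorem of Bazán and Borges is the limiting case of a sharp inequality that holds at every step of GKB-FP. The parameters converge at a dimension-free rate, and its worst case is determined by the largest possible multiplicity $N-2$ of the limit. With a safeguard, a bracketed fixed point above $\|A\|/\kappa$ is located with about $\frac\pi4\kappa^2\log(1/\epsilon)$ matrix-vector products. No deterministic method improves this leading term as $\kappa\to\infty$ and $\epsilon\to0$.

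These are worst-case statements, and simple fixed points or rapidly decaying singular values allow faster convergence. Rounding errors, randomized methods and the FP rule with $\mu\ne1$ are not covered.

## References

1. Bazán, F.S.V.: Fixed-point iterations in determining the Tikhonov regularization parameter. Inverse Probl. **24**, 035001 (2008)
2. Bazán, F.S.V., Borges, L.S.: GKB-FP: an algorithm for large-scale discrete ill-posed problems. BIT Numer. Math. **50**, 481–507 (2010)
3. Bazán, F.S.V., Cunha, M.C.C., Borges, L.S.: Extension of GKB-FP algorithm to large-scale general-form Tikhonov regularization. Numer. Linear Algebra Appl. **21**, 316–339 (2014)
4. Bazán, F.S.V., Francisco, J.B.: An improved fixed-point algorithm for determining a Tikhonov regularization parameter. Inverse Probl. **25**, 045007 (2009)
5. Calvetti, D., Golub, G.H., Reichel, L.: Estimation of the L-curve via Lanczos bidiagonalization. BIT Numer. Math. **39**, 603–619 (1999)
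6. Carmon, Y., Duchi, J.C.: Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222 (2018)
7. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)
8. Fejér, L.: Über trigonometrische Polynome. J. Reine Angew. Math. **146**, 53–82 (1916)
9. Frommer, A.: Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices. Electron. Trans. Numer. Anal. **35**, 118–128 (2009)
10. Gazzola, S., Sabaté Landman, M.: Adaptive regularization parameter choice rules for large-scale problems. arXiv:1907.05666 (2019)
11. Golub, G.H., Meurant, G.: Matrices, Moments and Quadrature with Applications. Princeton University Press, Princeton (2010)
12. Ito, K., Jin, B., Takeuchi, T.: A regularization parameter for nonsmooth Tikhonov regularization. SIAM J. Sci. Comput. **33**, 1415–1438 (2011)
13. Jia, Z., Wang, F.: The convergence of the generalized Lanczos trust-region method for the trust-region subproblem. arXiv:1908.02094 (2019)
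14. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
15. Regińska, T.: A regularization parameter in discrete ill-posed problems. SIAM J. Sci. Comput. **17**, 740–749 (1996)
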